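# An Elementary Convergence Proof for Distribution Control of Stochastic Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large population of noisy phase oscillators driven by one common input. Ito, Kume, and Ishii proved that, for nondegenerate noise, a periodic feedforward input combined with a feedback input satisfying a sign condition steers the phase density exponentially fast to a surrogate target. Their proof uses a positivity theorem for parabolic equations, the logarithmic Sobolev inequality on the circle, a perturbation principle, and the Otto–Villani theorem. We give a proof that uses only calculus. First, comparing the mass of an arc with an exponential function bounds the surrogate target from below. Next, the Cauchy–Schwarz inequality turns this bound into exponential decay. Like the original proof, ours takes the existence of classical solutions as given. It needs no periodicity of the bounded continuous feedforward input, and no boundedness or initial positivity of the surrogate target.

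*Index Terms:* Distribution control, oscillators, Fokker–Planck equation, maximum principle.

## I. Introduction

Many biological rhythms are produced by large numbers of similar oscillating cells. A stimulus intended to correct such a rhythm usually reaches all the cells at once. This leads to the problem of shaping a probability density on the circle with a single scalar input.

For noise-free oscillators, a feedback law based on the $L^2$ distance to a target was introduced in [2], and its convergence was studied in [3]. With noise, a nonuniform shape has to be maintained actively, and periodic inputs for this purpose were designed in [4]. Ito, Kume, and Ishii [1] combined the two approaches. They regard the density generated by a periodic input as a surrogate target and add feedback to approach it faster. Their main convergence theorem [1, Theorem 4] gives exponential convergence in the Kullback–Leibler (KL) divergence, the $L^1$ norm, and the 2-Wasserstein distance. Its proof depends on several substantial results from outside the paper.

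*Contributions:* We show that these results can be avoided.

1) We give a self-contained proof of [1, Theorem 4] in its full generality (Theorem 1). We keep the nondegeneracy of the noise, the sign condition on the feedback, and the standing assumption that classical solutions exist. The feedforward input may be any bounded continuous function. The hypotheses that the surrogate target is uniformly bounded and initially positive are removed.

2) As a supplement, we give short proofs of the other three theorems of [1]. Theorem 2 treats reachability under averaging for positive $C^1$ targets and zero-mean periodic inputs. Theorem 3 treats the averaging error for constant noise sensitivity and a density bounded above and away from zero. Neither is needed for Theorem 1.

*Related work:* The closest work is [1], and we know of no other proof of its convergence theorem. The controller and the use of the KL divergence as a Lyapunov functional come from there. The dissipation identity (Lemma 3) is the classical H-theorem computation [5], in the form used in [1].

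Our lower bound (Lemma 1) uses Kruzhkov's doubling of the space variable [6]. Andrews and Clutterbuck [7] developed this method for periodic solutions, including the use of translating barriers, to obtain Lipschitz bounds. We apply it to the cumulative distribution function and keep the derivative away from zero.

Pointwise bounds on one-dimensional densities by the relative Fisher information go back to Shimizu [8]; see also Ley and Swan [9]. Lemmas 2 and 4 are elementary estimates in the same spirit. The comparisons of the KL divergence with the $\chi^2$ divergence and with the $L^1$ and Wasserstein distances are standard, and we include their proofs.

*Organization:* Section II describes the model and the existing proof. Section III proves the main theorem, Section IV treats the supplementary results, and Section V concludes. The lemmas and the supplementary results are proved in the appendices.

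*Notations:* We write $\mathcal S^1=\mathbb R/2\pi\mathbb Z$ and view functions on $\mathcal S^1$ as periodic functions on $\mathbb R$. A prime means $\partial_\theta$, an integral without limits is over $\mathcal S^1$ with respect to $\mathrm d\theta$, and $\|\cdot\|_p$ is the $L^p$ norm. For probability densities $\rho,q\in C^1(\mathcal S^1)$ with $q>0$, put $R:=\rho/q$ and

$$
D_{\rm KL}(\rho\|q):=\int\rho\log R,\qquad
\chi^2(\rho\|q):=\int q(R-1)^2,\qquad
\mathcal I(\rho\|q):=\int_{\{R>0\}}q\,\frac{(R')^2}{R}.
$$

The last quantity is the relative Fisher information. Since $R\ge0$, we have $R'=0$ wherever $R=0$. We denote by $W_2$ the 2-Wasserstein distance for any bounded Borel distance on $\mathcal S^1$, such as arc length.

## II. Oscillator Model and the Existing Convergence Proof

In this section, we recall the setting of [1] and list what its proof requires.

### A. Oscillator Model and Controller

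The phase density of the population obeys

$$
\partial_t\rho=-\big[(\omega+Zu(t))\rho\big]'+D\big[Z_w^2\rho\big]''. \tag{1}
$$

Here $\omega\ne0$ is the natural frequency, $D>0$ is the noise intensity, $Z,Z_w\in C^2(\mathcal S^1)$ are the phase sensitivity functions, and $u$ is a locally integrable input.

The work [1] assumes that solutions exist and computes with them classically, and we do the same. Precisely, a *solution* is a family of probability densities such that $\rho,\rho',\rho''$ are continuous on $(0,\infty)\times\mathcal S^1$ and the equation holds after integration over any compact time interval in $(0,\infty)$. This allows discontinuous inputs and imposes no regularity at $t=0$. If $u$ is continuous, then $\rho$ is $C^1$ in time.

The surrogate target $q:=\rho_{\rm FF}$ is a solution of (1) with a feedforward input $u=u_{\rm FF}$. The actual density $\rho$ is a solution with $u=u_{\rm FF}+u_{\rm FB}$, possibly from a different initial density. The feedback input is required to satisfy

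$$
u_{\rm FB}(t)\int\frac{\rho}{q}\,(Zq)'\ \ge\ 0,\qquad t>0. \tag{2}
$$

Examples are $u_{\rm FB}=k\int(\rho/q)(Zq)'$ with any gain $k\ge0$.

Set $a:=DZ_w^2$, $b:=\omega+Zu_{\rm FF}-a'$, and $w:=Zu_{\rm FB}$. The two equations become

$$
\partial_tq=(aq'-bq)',\qquad \partial_t\rho=\big(a\rho'-(b+w)\rho\big)'. \tag{3}
$$

### B. Existing Proof and Its Prerequisites

In [1, Theorem 4], it is assumed that $Z_w^2>0$, that $u_{\rm FF}$ is continuous and periodic, and that $q$ is initially positive and uniformly bounded. After differentiating the KL divergence, the proof invokes:

- (i) a positivity theorem for diffusion densities [10], to bound $q$ from below;
- (ii) the logarithmic Sobolev inequality for the uniform density [11], [12];
- (iii) the Holley–Stroock perturbation principle [13], to transfer that inequality to $q$;
- (iv) the Csiszár–Kullback–Pinsker inequality, for the $L^1$ norm;
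- (v) the Otto–Villani theorem [14], for $W_2$.

We use none of these. A second-derivative test replaces (i), the Cauchy–Schwarz inequality replaces (ii)–(iv), and an explicit coupling replaces (v).

## III. Elementary Convergence Analysis

Throughout this section, we assume the following.

**Assumption 1.** We have $Z_w^2>0$ on $\mathcal S^1$, and $u_{\rm FF}$ is bounded and continuous. ◇

Consequently, $\alpha:=\min a>0$ and $\beta:=\sup_{t,\theta}|b|<\infty$.

### A. Lower Bound on the Surrogate Target

The idea is to study the mass $\int_x^yq\,\mathrm d\theta$ of an arc instead of $q$ itself. If this mass touches a steep exponential function of $y-x$ from above, then $q$ increases steeply outward at both ends of the arc. Diffusion then carries mass into the arc faster than the drift can remove it. This gives the following result, proved in Appendix I.

**Lemma 1.** Under Assumption 1, let $\tau>0$ and $K:=(\beta+4/\tau)/\alpha$. Then

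$$
q(t,\theta)\ge K\mathrm e^{-2\pi K}\qquad\text{for all } t\ge\tau,\ \theta\in\mathcal S^1. \qquad ◇
$$

In particular, $q>0$ for $t>0$, so (2) is meaningful for every initial density.

### B. Dissipation of the KL Divergence

A lower bound on $q$ is all that is needed to control the KL divergence by the relative Fisher information. The next two lemmas are proved in Appendices II and III.

**Lemma 2.** If $\rho,q\in C^1(\mathcal S^1)$ are probability densities and $q\ge m>0$, then

$$
D_{\rm KL}(\rho\|q)\le\chi^2(\rho\|q)\le\frac{\mathcal I(\rho\|q)}{4m^2}. \qquad ◇
$$

**Lemma 3.** Let $q>0$ and $\rho$ be solutions of (3), where $a\in C^1(\mathcal S^1)$ is positive and the $C^1(\mathcal S^1)$ norms of $b$ and $w$ are locally integrable in time. Then $H(t):=D_{\rm KL}(\rho(t,\cdot)\|q(t,\cdot))$ is finite and locally absolutely continuous for $t>0$, and

$$
\frac{\mathrm dH}{\mathrm dt}=-\int_{\{R>0\}}aq\,\frac{(R')^2}{R}+\int wqR' \tag{4}
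$$

for almost every $t$. ◇

### C. Exponential Convergence

We can now prove the main result. A continuous periodic input is bounded, so it contains [1, Theorem 4].

**Theorem 1.** Suppose that Assumption 1 holds. Let $q=\rho_{\rm FF}$ and $\rho$ be solutions of (1), in the sense of Section II-A, with inputs $u_{\rm FF}$ and $u_{\rm FF}+u_{\rm FB}$ and with arbitrary initial densities. If (2) holds, then each of the following converges to $0$ exponentially as $t\to\infty$:

1) $H(t)=D_{\rm KL}(\rho(t,\cdot)\|q(t,\cdot))$;
2) $\|\rho(t,\cdot)-q(t,\cdot)\|_1$;
3) $W_2(\rho(t,\cdot),q(t,\cdot))$.

More precisely, for every $\tau>0$ we have $H(\tau)<\infty$, $m:=\inf_{t\ge\tau,\,\theta}q>0$, and

$$
H(t)\le \mathrm e^{-4\alpha m^2(t-\tau)}H(\tau),\qquad t\ge\tau. \tag{5}
$$

◇

*Proof.* Lemma 1 gives $m>0$. By (2) and integration by parts,

$$
\int wqR'=-u_{\rm FB}\int R\,(Zq)'\le0.
$$

Lemmas 3 and 2 therefore give, for almost every $t\ge\tau$,

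$$
\frac{\mathrm dH}{\mathrm dt}\le-\alpha\,\mathcal I(\rho\|q)\le-4\alpha m^2H.
$$

This proves (5) and 1).

Since $\log r\ge2(1-r^{-1/2})$, we have $H\ge2\int(\rho-\sqrt{\rho q})=\|\sqrt\rho-\sqrt q\|_2^2$. Hence

$$
\|\rho-q\|_1\le\|\sqrt\rho+\sqrt q\|_2\,\|\sqrt\rho-\sqrt q\|_2\le2\sqrt H,
$$

which proves 2).

Finally, couple $\rho$ and $q$ by leaving their common part $\min(\rho,q)$ in place. The remaining mass is $\frac12\|\rho-q\|_1$, and it moves by at most the diameter $L$ of $\mathcal S^1$. Thus $W_2^2\le\frac12L^2\|\rho-q\|_1$, which proves 3). ∎

The following remarks concern only the constants, which are not specified in the statement of [1, Theorem 4].

**Remark 1.** If $\rho$ and $q$ are continuous up to $t=0$ and $q(0,\cdot)>0$, letting $\tau\downarrow0$ shows that (5) also holds with $\tau=0$.

When $q\le M$, the proof in [1] gives the rate $2\alpha(m/M)^2\min a/\max a$. Our rate $4\alpha m^2$ is larger if $M>1/\sqrt2$, but can be smaller otherwise. Using Lemma 4 below in place of Lemma 2 gives the rate $\alpha(m/M)^2$, which is always at least half of the rate in [1]. ◇

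**Remark 2.** For the arc-length distance, $W_2$ is bounded by a multiple of $\sqrt H$, as in [1]. Let $F_\rho$ and $F_q$ be the distribution functions on $[0,2\pi]$. The map $S:=F_q^{-1}\circ F_\rho$ transports $\rho$ to $q$, and

$$
m|S(x)-x|\le|F_q(S(x))-F_q(x)|=|F_\rho(x)-F_q(x)|\le\tfrac12\|\rho-q\|_1.
$$

Hence $W_2\le\sqrt H/m$ for $t\ge\tau$. ◇

## IV. Reachability and Approximation Error under Averaging

In this section, we treat [1, Theorems 1–3], which relate the surrogate target to a desired shape $\rho_{f,0}$. In place of Assumption 1, let $Z_w\not\equiv0$ and let $u_{\rm FF}$ be $2\pi/\omega$-periodic and square integrable over a period. Following [1], define

$$
A(t,\theta):=Z(\theta+\omega t)u_{\rm FF}(t),\qquad
\Gamma(\theta):=\frac{\omega}{2\pi}\int_0^{2\pi/\omega}A(t,\theta)\,\mathrm dt,\qquad
B^2:=\frac D{2\pi}\int Z_w^2.
$$

The stationary density of the averaged equation is

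$$
\bar\rho_{\rm st}(\theta):=\frac1C\int_\theta^{\theta+2\pi}\exp\Big(-B^{-2}\int_\theta^\psi\Gamma(\varphi)\,\mathrm d\varphi\Big)\mathrm d\psi, \tag{6}
$$

where $C$ normalizes the mass to one.

### A. Exact and Approximate Reachability

The following theorem is proved in Appendix IV by differentiating (6).

**Theorem 2.** Let $\rho_{f,0}\in C^1(\mathcal S^1)$ be a positive density. Let $z_k$, $v_k$, and $p_k$ be the Fourier coefficients of $Z$, $u_{\rm FF}$, and $(\log\rho_{f,0})'$, and suppose that $v_0=0$. Put $c_k:=z_kv_{-k}/B^2-p_k$ and $g:=\log(\bar\rho_{\rm st}/\rho_{f,0})$. Then $c\in\ell^2$ and

$$
\|g'\|_2^2=2\pi\|c\|_{\ell^2}^2,\qquad
\mathcal I(\rho_{f,0}\|\bar\rho_{\rm st})\le2\pi\|\rho_{f,0}\|_\infty\|c\|_{\ell^2}^2, \tag{7}
$$

$$
\|g\|_1\le2\pi^2\|c\|_{\ell^2},\qquad
D_{\rm KL}(\rho_{f,0}\|\bar\rho_{\rm st})\le\pi\|c\|_{\ell^2}. \tag{8}
$$

In particular, $c=0$ implies $\bar\rho_{\rm st}=\rho_{f,0}$. Moreover, $p\in\ell^1$ implies $c\in\ell^1$. ◇

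This implies [1, Theorem 2], because $\|c\|_{\ell^2}\le\|c\|_{\ell^1}$ and $2\pi\|\rho_{f,0}\|_\infty\ge1$. It also implies [1, Theorem 1]. There, $p_k=0$ whenever $z_k=0$, and the input has $v_0=0$ and $v_{-k}=B^2p_k/z_k$ for all $k\neq0$ with $z_k\ne0$. Since $p_0=0$, this makes $c=0$.

### B. Approximation Error by Averaging

To obtain the constant in [1, Theorem 3], we need a variant of Lemma 2. Both results below are proved in Appendix V.

**Lemma 4.** In the setting of Lemma 2, if also $q\le M$, then $\chi^2(\rho\|q)\le(M/m)^2\,\mathcal I(\rho\|q)$. ◇

**Theorem 3.** Let $Z_w\equiv1$, and let $u_{\rm FF}$ be continuous and $2\pi/\omega$-periodic. Suppose that $\tilde\rho_{\rm FF}(t,\theta):=\rho_{\rm FF}(t,\theta+\omega t)$ satisfies $0<m\le\tilde\rho_{\rm FF}\le M$ for all large $t$. Put $E:=\sup_t\int(\Gamma-A(t,\cdot))^2\bar\rho_{\rm st}$. Then

$$
\limsup_{t\to\infty}D_{\rm KL}\big(\bar\rho_{\rm st}\|\tilde\rho_{\rm FF}(t,\cdot)\big)\le\frac{E}{(m/M)^2D^2}. \qquad ◇
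$$

A suitable $m$ always exists by Lemma 1.

## V. Conclusion

We proved the convergence theorem of [1] from the dissipation identity and two elementary estimates: a lower bound on the mass of arcs, and a pointwise bound on the density ratio. For nondegenerate noise and feedback satisfying (2), the proof applies to every bounded continuous feedforward input. Both estimates use that the phase is one-dimensional, so higher-dimensional state spaces would require further ideas.

## Appendix I: Proof of Lemma 1

Fix $T>\tau$. On the set where $T-\tau\le t\le T$ and $0\le y-x\le2\pi$, define

$$
G:=\int_x^yq(t,\theta)\,\mathrm d\theta,\qquad
\phi:=\mathrm e^{-2\pi K}\Big(\mathrm e^{K\left(y-x-2\pi(T-t)/\tau\right)}-1\Big).
$$

We claim that $G\ge\phi$. If $t=T-\tau$ or $y=x$, then $\phi\le0\le G$. If $y-x=2\pi$, then $\phi<1=G$.

The function $G-\phi$ is unchanged when $2\pi$ is added to both $x$ and $y$, so it attains its minimum. If this minimum is negative, it occurs at a point with $t>T-\tau$ and $0<y-x<2\pi$. Put $s:=\partial_y\phi=-\partial_x\phi>0$ at that point. The first- and second-derivative tests in $x$ and $y$, and the one-sided test in $t$, give

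$$
q(t,x)=q(t,y)=s,\qquad q'(t,y)\ge Ks,\qquad -q'(t,x)\ge Ks,\qquad \partial_tG\le\frac{2\pi s}{\tau}.
$$

By (3), however,

$$
\partial_tG=\big[aq'-bq\big]_x^y\ge2(\alpha K-\beta)s=\frac{8s}{\tau}.
$$

Since $8>2\pi$, this is a contradiction, and the claim follows.

At $t=T$, the claim gives $G\ge K\mathrm e^{-2\pi K}(y-x)$. Dividing by $y-x$ and letting $y\downarrow x$ yields $q(T,x)\ge K\mathrm e^{-2\pi K}$. The case $T=\tau$ follows by continuity. ∎

## Appendix II: Proof of Lemma 2

Since $\log r\le r-1$ and $\int q(R-1)=0$, we have

$$
D_{\rm KL}(\rho\|q)\le\int qR(R-1)=\chi^2(\rho\|q)\le\|R-1\|_\infty^2.
$$

The identity $\int q(R-1)=0$ also shows that $R=1$ at some point. Integrate $R'$ along both arcs from that point to $\theta$. With the Cauchy–Schwarz inequality and $\int qR=1$, this gives

$$
2|R(\theta)-1|\le\int|R'|\le\frac1m\int q|R'|\le\frac1m\,\mathcal I(\rho\|q)^{1/2}. \qquad ∎
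$$

## Appendix III: Proof of Lemma 3

To allow zeros of $\rho$, let $\Phi(r):=(r+\varepsilon)\log(r+\varepsilon)$ with $\varepsilon>0$, so that $\Phi_{rr}=1/(r+\varepsilon)$. Write (3) as $\partial_tq=J_q'$ and $\partial_t\rho=J_\rho'$, where $J_q:=aq'-bq$ and $J_\rho:=a\rho'-(b+w)\rho$. Then $J_\rho-RJ_q=aqR'-wqR$. The chain rule and one integration by parts give

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\int q\,\Phi(R)
&=\int\Phi_r(R)\,J_\rho'+\int\big(\Phi(R)-R\,\Phi_r(R)\big)J_q'\\
&=-\int\Phi_{rr}(R)\,R'\,(J_\rho-RJ_q)\\
&=-\int aq\,\frac{(R')^2}{R+\varepsilon}+\int wqR'\,\frac{R}{R+\varepsilon}.
\end{aligned}
$$

Integrate over $[t_1,t_2]\subset(0,\infty)$, where $q$, $R$, and $R'$ are bounded, and let $\varepsilon\downarrow0$. The left side tends to $H(t_2)-H(t_1)$. Since $R'=0$ on $\{R=0\}$, the two terms on the right tend to the time integrals of those in (4), by monotone and dominated convergence, respectively. This proves the absolute continuity of $H$ and the identity (4). ∎

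## Appendix IV: Proof of Theorem 2

The function $\Gamma$ is $C^2$, and its Fourier coefficients are $z_kv_{-k}$ by Fubini's theorem. Differentiating (6) gives

$$
\bar\rho_{\rm st}'=\frac{\Gamma}{B^2}\,\bar\rho_{\rm st}+\frac1C\Big(\mathrm e^{-B^{-2}\int\Gamma}-1\Big). \tag{9}
$$

As $v_0=0$, we have $\int\Gamma=0$, and the last term vanishes. Hence $g'=\Gamma/B^2-(\log\rho_{f,0})'$ has Fourier coefficients $c_k$. Parseval's identity and $\mathcal I(\rho_{f,0}\|\bar\rho_{\rm st})=\int\rho_{f,0}(g')^2$ give (7).

Both densities have mass one, so $g$ vanishes somewhere. As in Appendix II, $\|g\|_\infty\le\frac12\|g'\|_1\le\pi\|c\|_{\ell^2}$, which gives (8). Finally, $\{z_kv_{-k}\}\in\ell^1$ by the Cauchy–Schwarz inequality, which gives the last assertion. ∎

## Appendix V: Proofs of Lemma 4 and Theorem 3

*Proof of Lemma 4.* Let $F$ be the periodic function with $F'=\rho-q$ and $\int F=0$. Then $\int F^2F'=0$, and Parseval's identity gives $\int F^2\le\int(F')^2$. Therefore

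$$
\int F^2\rho=\int F^2q\le M\int(\rho-q)^2\le M^2\chi^2.
$$

Integration by parts and the Cauchy–Schwarz inequality now give

$$
\chi^2=\int F'R=-\int FR'\le\Big(\int\frac{F^2\rho}{q^2}\Big)^{1/2}\mathcal I^{1/2}\le\frac Mm\,\big(\chi^2\,\mathcal I\big)^{1/2}. \qquad ∎
$$

*Proof of Theorem 3.* Here $B^2=D$. Identity (9) holds for any $v_0$ and shows that $(D\bar\rho_{\rm st}'-\Gamma\bar\rho_{\rm st})'=0$. Thus $q=\tilde\rho_{\rm FF}$ and $\rho=\bar\rho_{\rm st}$ solve (3) with $a=D$, $b=A$, and $w=\Gamma-A$.

Let $H$ and $\mathcal I$ refer to this pair. For almost every large $t$, Lemma 3, the Cauchy–Schwarz inequality, and Lemmas 2 and 4 give

$$
\frac{\mathrm dH}{\mathrm dt}\le-D\,\mathcal I+\sqrt{E\,\mathcal I}\le-\frac D2\,\mathcal I+\frac E{2D}\le-\frac D2\Big(\frac mM\Big)^2H+\frac E{2D}.
$$

Integrating this linear inequality and letting $t\to\infty$ proves the bound. ∎
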